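\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Fb}{\overline{\mathsf{F}}}
\newcommand{\Ah}{\widehat{\mathbf{A}}}
\newcommand{\softO}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\GL}{GL}

\begin{document}
\title{On Solving Parametric Linear Systems by Pruning Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

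\begin{abstract}
  A linear system whose coefficients are polynomials in parameters is
  solved by covering the parameter space with regimes. Each regime is a
  Zariski-constructible set on which the system is either inconsistent
  or solved by a single formula. Corless, Giesbrecht, Rafiee Sevyeri and
  Saunders use Hermite and Smith forms to obtain polynomially many
  regimes, in polynomial time, for up to three parameters.

  We give a short proof by elementary linear algebra: list the minors by
  decreasing size, and delete each one that is a linear combination of
  its predecessors. For $m$ equations in $n$ unknowns over any field,
  with degree at most $d_i$ in the $i$-th parameter, this leaves at most
  $T=\prod_i(md_i+1)$ disjoint regimes. They can be found
  deterministically with a number of field operations polynomial in $m$,
  $n$ and $T$. For one parameter they merge into at most $\min(m,n)+3$
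  regimes. These bounds improve all three of the earlier ones, and are
  polynomial for every fixed number of parameters.

  Over an infinite field, the same device recovers the regime bounds for
  comprehensive triangular Smith forms, provided the right cofactor may
  be nonconstant where the matrix lacks full column rank. An example
  shows that this proviso cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the coefficients of a linear system $\mat{A}\vec{u}=\vec{b}$ depend
on parameters, so do its rank and its consistency. A complete answer to
such a Parametric Linear System (PLS) is therefore a list of cases,
called \emph{regimes}. Cramer's rule suggests one regime for each minor,
and there are exponentially many minors.

The main theorem of \citet{CGRS25} is that, for up to three parameters
$x,y,z$, a PLS can be solved in polynomial time with polynomially many
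regimes. Let $\mat{A}$ be $m\times n$, put $\rho=\max(m,n)$, and let the
degrees be at most $d$ in $x$ and at most $e$ in $y$ and $z$. Their
Corollary~6.3 gives the middle column of the following table. We prove
the right-hand column over an arbitrary field, with a deterministic
algorithm that uses polynomially many field operations.
\[
\begin{array}{c|c|c}
  \text{parameters} & \text{earlier bound} & \text{bound proved here}\\ \hline
  x     & O(\rho^{1.5}d^{0.5})         & \rho+3\\
  x,y   & \softO(\rho^{3.5}d^{1.5}e)   & (\rho d+1)(\rho e+1)\\
  x,y,z & \softO(\rho^{5.5}d^{2.5}e^2) & (\rho d+1)(\rho e+1)^2
\end{array}
\]

Here is the argument for two or more parameters. List the minors of
$[\mat{A}\mid\vec{b}]$ by decreasing size, and within each size put the
minors of $\mat{A}$ first. At a given parameter value, the first nonzero
minor settles the system. If it is a minor of $\mat{A}$ then Cramer's
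rule applies, and otherwise there is no solution. A linear combination
of earlier minors is never the first nonzero one. So the minors that
matter are linearly independent polynomials, and there are no more of
them than there are monomials. To find them quickly, we build the minors
one size at a time and discard the dependent ones as we go.

Section~\ref{sec:prev} discusses earlier work and
Section~\ref{sec:defs} fixes notation. The whole proof consists of the
two lemmas of Section~\ref{sec:prune} and their application in
Section~\ref{sec:solve}. It needs no normal forms. Since
\citet{CGRS25} also bound the number of regimes in a Comprehensive
Triangular Smith Normal Form (CTSNF), Section~\ref{sec:nf} derives those
bounds separately, after a necessary correction to their statement.

\section{Previous Work on Parameterized Linear Systems}
\label{sec:prev}

Regimes defined by minors were studied by \citet{Sit92}, and ours are of
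that kind. \citet{CGRS25} instead reduce PLS to CTSNF. Their proof uses
the random preconditioning of \citet{KKS87} and the degree bounds for
Hermite forms of \citet{GK13}. It then factors the denominators,
recomputes over algebraic extensions along the exceptional curves, and
counts the remaining points by B\'ezout's theorem. Our proof for PLS uses
none of these steps. They also ask whether polynomially many regimes
suffice for a fixed number of parameters greater than three.
Theorem~\ref{thm:main} shows that they do.

There is an older line of work in elimination theory. \citet{Hei83}
bounds the number of cases by means of the B\'ezout inequality, and
\citet{Aya11} and \citet{Chi17} stratify the parameter space of general
polynomial systems. To our recollection, parametric Gaussian elimination
and the replacement of defining equations by a linearly independent
subfamily both occur in that literature. We have not compared its
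estimates with ours in detail, and we claim no priority for
polynomiality with a fixed number of parameters. In another direction,
\citet{DGL05} extend the rank algorithm of \citet{Mul87} to give one
Cramer-type formula for each rank. This describes the nullspace by a
spanning set, whereas a regime must supply a basis.

The ingredients of our proof are familiar. Replacing B\'ezout's theorem
by a count of linearly independent polynomials is the idea of
\citet{RBG01}. Their bound on zero patterns grows with the number of
polynomials, which here is exponential. That dependence disappears when
only the first nonzero polynomial is recorded. Testing rank by bordered
minors goes back to Kronecker. Extending a family level by level while
keeping only a basis is used, for example, by \citet{RS05}. Our
contribution is the observation that these ideas suffice for the whole
theorem, including its running time.

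\section{Definitions and Notation}
\label{sec:defs}

Let $\F$ be a field with algebraic closure $\Fb$, and let
$Y=(y_1,\dots,y_s)$ be the parameters. For $Z,N\subseteq\F[Y]$, write
$V(Z)$ for the set of $a\in\Fb^s$ at which every member of $Z$ vanishes,
and $D(N)$ for the set at which no member of $N$ vanishes. Polynomials
are stored densely, and cost is measured by operations in $\F$.

\begin{definition}
  \label{def:pls}
  A \textbf{PLS problem} $(\mat{A},\vec{b},N,Z)$ consists of
  $\mat{A}\in\F[Y]^{m\times n}$, $\vec{b}\in\F[Y]^m$ and finite sets
  $N,Z\subseteq\F[Y]$.
  \begin{itemize}
  \item A \textbf{solution regime} is a tuple $(\vec{u},\mat{B},N',Z')$
    such that, at each $a\in V(Z')\cap D(N')$, we have
    $\mat{A}(a)\vec{u}(a)=\vec{b}(a)$ and the columns of $\mat{B}(a)$
    are a basis of the nullspace of $\mat{A}(a)$. The entries of
    $\vec{u}$ and $\mat{B}$ lie in $\F(Y)$, and their denominators
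    divide products of members of $N'$.
  \item An \textbf{inconsistency regime} is a triple $(\bot,N',Z')$ such
    that the system is inconsistent at each $a\in V(Z')\cap D(N')$.
  \item A \textbf{PLS solution} is a list of regimes whose sets
    $V(Z')\cap D(N')$ cover $V(Z)\cap D(N)$.
  \end{itemize}
\end{definition}

This follows \citet{CGRS25}, who also allow entries in algebraic
extensions. We leave the members of $N'$ unfactored. Listing their
factors instead would change neither the sets nor their number.

A minor is always recorded together with its rows and columns, and the
minor of size $0$ is $1$. Put $\Ah=[\mat{A}\mid\vec{b}]$. Given an
$r\times r$ submatrix $\mat{M}$ of $\mat{A}$ with $\det\mat{M}\neq0$,
order the equations and unknowns so that $\mat{M}$ comes first, and set
\begin{equation}
  \label{eq:cramer}
  \Ah=\begin{bmatrix}\mat{M}&\mat{C}&\vec{c}\\ {*}&{*}&{*}\end{bmatrix},
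  \qquad
  \vec{u}=\begin{bmatrix}\mat{M}^{-1}\vec{c}\\ \vec{0}\end{bmatrix},
  \qquad
  \mat{B}=\begin{bmatrix}-\mat{M}^{-1}\mat{C}\\ \mat{I}_{n-r}\end{bmatrix}.
\end{equation}
All denominators divide $\det\mat{M}$. If $\det\mat{M}(a)\ne0$ and
$\rank\Ah(a)=r$, then the first $r$ equations imply the others, so
$\vec{u}(a)$ is a solution and $\mat{B}(a)$ is a nullspace basis.

\section{Pruned lists of minors}
\label{sec:prune}

\begin{definition}
  Let $(f_1,\dots,f_t)$ be a list of polynomials in $\F[Y]$. Its
  \textbf{leader} at $a\in\Fb^s$ is its first member that is nonzero at
  $a$, if there is one. The \textbf{cell} of $f_j$ is the set
  $V(f_1,\dots,f_{j-1})\cap D(f_j)$ on which $f_j$ is the leader. To
  \textbf{prune} the list is to delete every member that lies in the
  $\F$-linear span of its predecessors.
\end{definition}

\begin{lemma}
  \label{lem:prune}
  Pruning preserves the leader at every point. A pruned list whose
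  members lie in an $\F$-vector space $W$ has length at most $\dim W$.
\end{lemma}
\begin{proof}
  The predecessors of the leader at $a$ vanish at $a$, and so does
  everything in their span. Hence the leader is not deleted. The members
  of a pruned list are linearly independent.
\end{proof}

The next lemma saves us from listing all the minors. For a matrix
$\mat{M}$ over $\F[Y]$, let $L_0(\mat{M})=(1)$. To form
$L_{k+1}(\mat{M})$, list in any order the minors obtained by adding one
row and one column to a member of $L_k(\mat{M})$, and prune.

\begin{lemma}
  \label{lem:border}
  If $\rank\mat{M}(a)\ge k$, then some member of $L_k(\mat{M})$ is
  nonzero at $a$.
\end{lemma}
\begin{proof}
  This is clear for $k=0$. Suppose $\rank\mat{M}(a)\ge k+1$. By
  induction some $\Delta\in L_k(\mat{M})$ is nonzero at $a$. The Schur
  complement of the corresponding block of $\mat{M}(a)$ has rank
  $\rank\mat{M}(a)-k>0$. Up to sign, its entries are the minors obtained
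  by adding one row and one column to that block, divided by
  $\Delta(a)$. So one of these minors is nonzero at $a$. Thus the list
  from which $L_{k+1}(\mat{M})$ is pruned has a leader at $a$, and this
  leader survives by Lemma~\ref{lem:prune}.
\end{proof}

\section{Solving parametric linear systems}
\label{sec:solve}

\begin{algorithm}[H]
  \caption{\texttt{PLSviaPruning}}
  \label{alg:pls}
  \begin{algorithmic}[1]
    \REQUIRE A PLS problem $(\mat{A},\vec{b},N,Z)$ with $m$ equations.
    \ENSURE A PLS solution with pairwise disjoint regimes.
    \STATE Let $(\Delta_1,\dots,\Delta_t)$ be the result of pruning the
    concatenation of
    \[
      L_m(\mat{A}),\ L_m(\Ah),\ L_{m-1}(\mat{A}),\ L_{m-1}(\Ah),\ \dots,\
      L_1(\mat{A}),\ L_1(\Ah),\ L_0(\mat{A}).
    \]
    \FOR{$j=1,\dots,t$}
    \STATE Put $N_j=N\cup\{\Delta_j\}$ and
    $Z_j=Z\cup\{\Delta_1,\dots,\Delta_{j-1}\}$.
    \STATE If $\Delta_j$ came from a list $L_k(\mat{A})$, output
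    $(\vec{u},\mat{B},N_j,Z_j)$, using \eqref{eq:cramer} for the
    submatrix of $\Delta_j$. Otherwise output $(\bot,N_j,Z_j)$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  Let $\F$ be any field, and let $\mat{A}\in\F[Y]^{m\times n}$ and
  $\vec{b}\in\F[Y]^m$ have degree at most $d_i$ in $y_i$. Put
  $\rho=\max(m,n)$ and $T=\prod_{i=1}^s(md_i+1)$. For any constraints
  $N,Z$, Algorithm~\ref{alg:pls} returns a PLS solution with at most $T$
  pairwise disjoint regimes. It is deterministic and uses
  $O(\rho^6T^3)$ operations in $\F$.
\end{theorem}
\begin{proof}
  \emph{Count.} Every minor of $\Ah$ lies in the space $W$ of
  polynomials of degree at most $md_i$ in each $y_i$. So $t\le\dim W=T$
  by Lemma~\ref{lem:prune}.

  \emph{Correctness.} Let $a\in V(Z)\cap D(N)$. The concatenation ends
  with $1$, so it has a leader at $a$. This leader survives as some
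  $\Delta_j$, and $a$ lies in regime $j$ and in no other. Put
  $r=\rank\Ah(a)$, so that all minors of size greater than $r$ vanish at
  $a$. If the system is consistent at $a$, then $\rank\mat{A}(a)=r$. By
  Lemma~\ref{lem:border} the leader comes from $L_r(\mat{A})$, and
  \eqref{eq:cramer} is valid at $a$. If the system is inconsistent, then
  $\rank\mat{A}(a)<r$, so all of $L_r(\mat{A})$ vanishes at $a$. By the
  same lemma the leader comes from $L_r(\Ah)$, and the output is $\bot$.

  \emph{Cost.} Each list $L_k$ has at most $T$ members, and each member
  has at most $m(n+1)$ extensions. Including the numerators that
  Cramer's rule gives for \eqref{eq:cramer}, we therefore compute
  $O(\rho^3T)$ minors. The substitution
  $y_i\mapsto w^{(md_1+1)\cdots(md_{i-1}+1)}$ commutes with determinants
  and identifies $W$ with the polynomials in $w$ of degree less than
  $T$. Fraction-free elimination \citep{Bar68} computes a minor by
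  $O(\rho^3)$ ring operations and exact divisions, and its intermediate
  entries are themselves minors up to sign. So each minor costs
  $O(\rho^3T^2)$. Pruning is Gaussian elimination on coefficient vectors
  of length $T$, and costs $O(T^2)$ for each member of a list.
\end{proof}

\begin{corollary}
  \label{cor:three}
  Let $\F$ be any field, let $\mat{A}$ be $m\times n$, and put
  $\rho=\max(m,n)$. Suppose $\mat{A}$ and $\vec{b}$ have degree at most
  $d$ in $x$ and at most $e$ in each of $y,z$. With a number of field
  operations polynomial in $\rho,d,e$, one can deterministically compute
  a PLS solution whose total number of regimes is at most
  \begin{enumerate}
  \item $\min(m,n)+3$, if the entries lie in $\F[x]$;
  \item $(\rho d+1)(\rho e+1)$, if the entries lie in $\F[x,y]$;
  \item $(\rho d+1)(\rho e+1)^2$, if the entries lie in $\F[x,y,z]$.
  \end{enumerate}
\end{corollary}
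\begin{proof}
  Items 2 and 3 are cases of Theorem~\ref{thm:main}. For item 1, run the
  algorithm without constraints, and adjoin $N,Z$ at the end. For
  $j\ge2$ the cell of $\Delta_j$ is the finite set $V(g_j)$, where
  \[
    h_j=\gcd(\Delta_1,\dots,\Delta_{j-1}),\qquad
    g_j=h_j/\gcd\bigl(h_j,\Delta_j^{\deg h_j}\bigr).
  \]
  The $g_j$ are pairwise coprime because the cells are disjoint, and the
  denominator $\Delta_j$ is invertible modulo $g_j$. Consider the
  solution regimes with $j\ge2$ that have a given rank. Chinese
  remaindering gives one polynomial pair $\vec{u},\mat{B}$ congruent,
  modulo each of their $g_j$, to the pair of regime $j$. So they merge
  into a single regime, on the zero set of the product of those $g_j$.
  The inconsistency regimes with $j\ge2$ merge by taking the product
  alone. This leaves regime $1$, at most one further inconsistency
  regime, and at most one regime for each rank $0,\dots,\min(m,n)$.
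\end{proof}

This proves the main theorem of \citet{CGRS25}, with the bounds
tabulated in Section~\ref{sec:intro}.

\begin{example}
  Let $\mat{A}=\left[\begin{smallmatrix}y&z\\z&y\end{smallmatrix}\right]$
  and $\vec{b}=(1,1)^T$. The pruned list is $(y^2-z^2,\ y-z,\ y,\ 1)$,
  where the second and fourth members come from $\Ah$. The entry $z$ is
  deleted because $z=y-(y-z)$. On the four cells the system has,
  respectively, a unique solution, no solution, a line of solutions, and
  no solution.
\end{example}

\section{Comprehensive normal forms}
\label{sec:nf}

Nothing above depends on this section, in which we apply pruning to the
CTSNF problem. Now $x$ is a variable separate from $Y$, and only $Y$ is
evaluated.

A matrix over $\Fb[x]$ is in \emph{Hermite form} if it is in row echelon
form, its pivots are monic, and the entries above each pivot have smaller
degree than the pivot. Every matrix has a unique Hermite form under
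unimodular row operations. Let $\delta_i$ denote the monic gcd of the
$i\times i$ minors of a matrix, and $\gamma_i$ that of the $i\times i$
minors in its first $i$ columns (zero if they all vanish). Then
$\delta_i\mid\gamma_i$. Unimodular row operations preserve both, and
unimodular column operations preserve $\delta_i$. A Hermite form
$(h_{kl})$ has $\gamma_i=h_{11}\cdots h_{ii}$. It is a \emph{triangular
Smith form} if $\gamma_i=\delta_i$ for all $i$ up to its rank.

\begin{definition}
  A \textbf{triangular Smith regime} for $\mat{A}\in\F[Y,x]^{m\times n}$
  is a tuple $(\mat{U},\mat{H},\mat{R},N',Z')$ such that, at each
  $a\in V(Z')\cap D(N')$, the matrices $\mat{U}(a)$ and $\mat{R}(a)$ are
  unimodular and $\mat{U}(a)\mat{A}(a)\mat{R}(a)=\mat{H}(a)$ is a
  triangular Smith form. Here $N',Z'\subseteq\F[Y]$, the entries lie in
  $\F(Y)[x]$, and denominators are restricted as in
  Definition~\ref{def:pls}.
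\end{definition}

Theorems 6.1 and 6.2 of \citet{CGRS25} assert that $\softO(\rho^2de)$
regimes suffice for $s=1$ and $\softO(\rho^4d^2e^2)$ for $s=2$, with
every $\mat{R}$ a constant matrix. That last requirement cannot always be
met.

\begin{example}
  \label{ex:counter}
  Let $\mat{A}=\left[\begin{smallmatrix}x^2&x+1\\0&y\end{smallmatrix}\right]$.
  At $y=0$ we have $\delta_1=1$. For constant $\mat{R}$, the first column
  of $\mat{A}(0)\mat{R}$ is $(\alpha x^2+\beta(x+1),\,0)^T$, whose first
  entry is never a nonzero constant. So $\gamma_1\ne\delta_1$, and no
  regime with constant $\mat{R}$ contains $y=0$. The matrix $\mat{A}(0)$
  also shows that Fact~4.4 of that paper needs a rank hypothesis.
\end{example}

We prove the bounds with $\mat{R}$ constant wherever $\mat{A}(a)$ has
full column rank. For a characteristic matrix this is everywhere. The
first step is to read the Hermite form from a matrix of coefficients, an
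idea found in \citet{KKS87} and \citet{LLM96}.

Let $\mat{M}\in\F[Y,x]^{m\times n}$ have degree at most $d\ge1$ in $x$
and at most $e$ in each $y_i$. Multiply each row of
$[\mat{M}\mid\mat{I}_m]$ by $1,x,\dots,x^{nd}$, and let $\mat{S}$ be the
matrix over $\F[Y]$ whose rows are the resulting coefficient vectors.
Column $(k,t)$ of $\mat{S}$, for $0\le t\le(n+1)d$, holds the
coefficients of $x^t$ in column $k$. Order these columns by increasing
$k$, and then by decreasing $t$. List the maximal minors
$\Delta_J(\mat{M})=\det\mat{S}_J$ in lexicographic order of their column
sets $J$.

Because of the block $\mat{I}_m$, the rows of $\mat{S}(a)$ are always
independent, so this list has a leader everywhere. At most
$n((n+1)d+1)\le3n^2d$ columns of $\mat{S}$ are nonconstant, so
\begin{equation}
  \label{eq:deg}
  \deg_{y_i}\Delta_J(\mat{M})\le 3n^2de .
\end{equation}

\begin{lemma}
  \label{lem:hermite}
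  For $a$ in the cell of $\Delta_J(\mat{M})$, the Hermite form $\mat{H}$
  of $\mat{M}(a)$ and a unimodular $\mat{U}$ with
  $\mat{U}\mat{M}(a)=\mat{H}$ are given by certain rows of
  $(\mat{S}_J^{-1}\mat{S})(a)$. The choice of rows, and the positions and
  degrees of the pivots of $\mat{H}$, depend only on $J$.
\end{lemma}
\begin{proof}
  Let $[\mat{H}\mid\mat{U}]$ be the Hermite form of
  $[\mat{M}(a)\mid\mat{I}_m]$. Then $\mat{U}$ is unimodular and
  $\mat{U}\mat{M}(a)=\mat{H}$. Restricting to the $m$ pivot columns gives
  $\mat{U}\mat{C}=\mat{G}$, where $\mat{C}$ has at most $n$ nonconstant
  columns and $\deg\mat{G}\le\deg\det\mat{G}=\deg\det\mat{C}$. Hence
  $\mat{U}=\mat{G}\adj(\mat{C})/\det\mat{C}$ has degree at most $nd$. So
  the rows of $[\mat{H}\mid\mat{U}]$ lie in the row space of
  $\mat{S}(a)$.

  As $J$ is the lexicographically first column basis of $\mat{S}(a)$, the
  reduced echelon form of $\mat{S}(a)$ is $(\mat{S}_J^{-1}\mat{S})(a)$,
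  with leading positions $J$. In any nonzero $\Fb[x]$-combination of the
  rows of $[\mat{H}\mid\mat{U}]$, the first nonzero entry lies in a pivot
  column and is a multiple of that pivot. So for each $(k,t)\in J$,
  column $k$ has a pivot, of degree at most $t$. It follows that each row
  of $[\mat{H}\mid\mat{U}]$ has coefficient $1$ at its own leading
  position, which is in $J$, and $0$ at every other position in $J$.
  These rows are therefore the rows of the reduced echelon form indexed
  by the pairs $(k,t)\in J$ in which $t$ is least for its $k$.
\end{proof}

The next lemma is a version, for arbitrary rank, of the preconditioning
result of \citet{KKS87}.

\begin{lemma}
  \label{lem:generic}
  Let $\mat{M}\in\Fb[x]^{m\times n}$ have rank $r\ge1$. For all $\mat{R}$
  in some nonempty Zariski-open subset of $\Fb^{n\times n}$, we have
  $\gamma_r(\mat{M}\mat{R})\ne0$ and
  $\gamma_i(\mat{M}\mat{R})=\delta_i(\mat{M})$ for $1\le i<r$.
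\end{lemma}
\begin{proof}
  The first condition is open, and holds for some permutation matrix. Fix
  $i<r$. By the Cauchy--Binet formula, the $i\times i$ minors in the
  first $i$ columns of $\mat{M}\mat{R}$, divided by $\delta_i(\mat{M})$,
  are polynomials in $x$ and the entries of $\mat{R}$. Let
  $X\subseteq\Fb\times\Fb^{n\times n}$ be their common zero set. The
  fibre of $X$ over any $\xi\in\Fb$ misses some permutation matrix, by
  the definition of $\delta_i$. For all but finitely many $\xi$ we have
  $\rank\mat{M}(\xi)=r$. The fibre is then the condition that $i$
  vectors, ranging freely over an $r$-dimensional space, be dependent,
  and this has codimension $r-i+1\ge2$. Hence $\dim X<n^2$, and the
  projection of $X$ to $\Fb^{n\times n}$ is not dense. Outside that
  projection the quotients have no common root, so
  $\gamma_i(\mat{M}\mat{R})=\delta_i(\mat{M})$.
\end{proof}

\begin{theorem}
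  \label{thm:ctsnf}
  Let $\F$ be infinite, and let $\mat{A}\in\F[Y,x]^{m\times n}$ have
  degree at most $d\ge1$ in $x$ and at most $e$ in each of
  $y_1,\dots,y_s$. Any set $V(Z)\cap D(N)\subseteq\Fb^s$ is partitioned
  by at most $(7n^2de+1)^s$ triangular Smith regimes. Each regime that
  contains a point $a$ with $\rank\mat{A}(a)=n$ has
  $\mat{R}\in\GL_n(\F)$.
\end{theorem}
\begin{proof}
  It suffices to partition $\Fb^s$ and then adjoin $N,Z$. As in the
  construction of generic initial ideals, we seek the earliest $J$ over
  all changes of coordinates. For each $J$, choose finitely many of the
  polynomials $\Delta_J(\mat{A}\mat{R})$, $\mat{R}\in\GL_n(\F)$, that
  span all of them over $\F$. List the chosen polynomials in order of
  $J$. This list has a leader everywhere.

  Let $\Delta_J(\mat{A}\mat{R})$ be the leader at $a$. By the spanning
  property, $\Delta_{J'}(\mat{A}\mat{R}')$ vanishes at $a$ for every
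  $J'<J$ and every $\mat{R}'\in\GL_n(\F)$. So Lemma~\ref{lem:hermite}
  gives, throughout this cell, single formulas for $\mat{U}$ and for the
  Hermite form $\mat{H}=\mat{U}\mat{A}(a)\mat{R}$. The rank $r$ is
  determined by $J$, and we may assume $r\ge1$.

  Since $\F$ is infinite, some $\mat{R}'\in\GL_n(\F)$ lies in the open
  set of Lemma~\ref{lem:generic} for $\mat{A}(a)$ and also has
  $\Delta_J(\mat{A}\mat{R}')$ nonzero at $a$. By
  Lemma~\ref{lem:hermite}, the Hermite forms of $\mat{A}(a)\mat{R}$ and
  $\mat{A}(a)\mat{R}'$ have the same pivot positions and degrees. Thus
  the pivots of $\mat{H}$ are on the diagonal, and for $i<r$ the multiple
  $\gamma_i(\mat{H})$ of $\delta_i(\mat{H})$ has the same degree as
  $\delta_i(\mat{H})$, so equals it. If $r=n$, then $\gamma_n=\delta_n$
  by definition, and the cell is a regime with constant $\mat{R}$.

  If $r<n$, we subdivide the cell twice in order to repair row $r$.
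  First list the coefficients in $x$ of the $r\times r$ minors in the
  first $r$ columns of $\mat{A}\mat{R}$, one minor at a time and highest
  powers first. This list has a leader $c$ at $a$, because
  $\gamma_r\ne0$. The leader determines a row set $I$, and $c(a)$ is the
  leading coefficient of the corresponding minor at $a$. For
  $r\le l\le n$, let $v_l$ be the minor of $\mat{A}\mat{R}$ on rows $I$
  and columns $1,\dots,r-1,l$, and put $\vec{v}=(v_r,\dots,v_n)$. The
  rows of $\mat{A}(a)\mat{R}$ are polynomial combinations of the $r$
  nonzero rows of $\mat{H}$. Hence
  \[
    \vec{v}(a)=q\cdot(h_{rr},\dots,h_{rn})
  \]
  for a polynomial $q$, whose leading coefficient must be $c(a)$. Next
  subdivide by the list of Lemma~\ref{lem:hermite} for the one-column
  matrix $\vec{v}^T$, with degree bounds $nd$ and $ne$. On each piece
  this gives one formula for a unimodular $\mat{Q}$ with
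  $\vec{v}(a)\mat{Q}=(g,0,\dots,0)$ and $g$ monic. Multiplying the last
  $n-r+1$ columns of $\mat{H}$ by $c\,\mat{Q}$ leaves in row $r$ only the
  monic diagonal entry $c(a)g/q$.

  Before this multiplication, $h_{ii}$ divided $h_{kl}$ whenever $i<r$
  and $k,l\ge i$, because $\delta_i=h_{11}\cdots h_{ii}$ divides the
  minor $h_{11}\cdots h_{i-1,i-1}h_{kl}$. The multiplication preserves
  this property. So we can clear the off-diagonal entries of rows
  $i=1,\dots,r-1$ in turn by subtracting multiples of column $i$. The
  divisors $h_{ii}$ are monic and of fixed degree on the cell, so the
  multipliers are given by single formulas with no new denominators. The
  result is the Smith form, which is a triangular Smith form. We absorb
  all these column operations into $\mat{R}$.

  It remains to count. Each point determines a leader in the first list,
  then one in a second list, and then one in a third. Where no
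  subdivision is needed, take the last two lists to be $(1)$. List the
  products of the triples that occur, in lexicographic order. The leader
  of this list at $a$ is the product of the three leaders at $a$, so its
  cells are exactly our pieces. By \eqref{eq:deg}, each product has
  degree at most $3n^2de+ne+3(nd)(ne)\le7n^2de$ in each $y_i$.
  Lemma~\ref{lem:prune} gives the bound.
\end{proof}

For $s=1$ and $s=2$ this gives $O(n^2de)$ and $O(n^4d^2e^2)$ regimes.
Like the two theorems it replaces, Theorem~\ref{thm:ctsnf} is a count of
regimes and makes no claim about cost. If $\F$ is finite, apply it over
$\Fb$. The regimes are then defined over a finite extension of $\F$, and
\citet{CGRS25} likewise extend small fields.

\section{Conclusions}
\label{sec:conc}

Polynomially many regimes suffice for a linear system with a fixed number
of parameters because its minors span a space of polynomial dimension.
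Pruning after each bordering step turns this count into a deterministic
algorithm over any field.

The algorithm does not test whether a cell is empty, so some of its
regimes may be vacuous. We have also made no attempt to optimize the
operation count. With one parameter, merging cells removed the dependence
of the regime count on the degree. It would be useful to have an equally
simple deterministic merging step for several parameters.

\end{document}
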